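\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Cp}{\operatorname{Cap}}
\newcommand{\lc}{\operatorname{cap}}

\begin{document}

\title[Sharp Markov property of Whittle--Mat\'ern fields]{The sharp Markov property of Whittle--Mat\'ern random fields and Weil--Petersson curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper characterizes the sharp Markov property of the Gaussian field on $\R^n$, $n\ge2$, with spectral density proportional to $(|\xi|^{2\alpha}+\lambda^2)^{-\gamma}$, where $0<\alpha\le1$, $\lambda>0$ and $\alpha\gamma>n/2$. The characterization covers every nonempty open set with nonempty exterior. The property never holds unless $\alpha=1$ and $\gamma$ is an integer. For those fields it fails exactly when a set of uniform two-sided cone points of the boundary lies on a Lipschitz graph of class $H^{3/2}$ and carries a nonzero $H^{1/2}$ function. Equivalently, it holds exactly when a square function of the flatness of the boundary is an impenetrable potential for Brownian motion. In particular, the answer is the same for all these fields, however smooth. On a planar Jordan domain they have the property if and only if the logarithmic capacity of the boundary cannot be lowered by deleting a Weil--Petersson curve.
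\end{abstract}

\maketitle

\section{Introduction}

Gaussian fields of the Whittle--Mat\'ern (WM) class are standard models of spatial dependence \cite{Wh,St}. Those of integer order are Markov fields, and this underlies much of their use in computation \cite{LRL}. The Markov property in question is the germ property \cite{Pi,Ro}: the inside and outside of a region are independent once the field is known in an infinitesimal neighborhood of the boundary. Along a smooth boundary this requires normal derivatives as well as values. The \emph{sharp} Markov property asks that the values on the boundary suffice. Whether they do depends on the fine geometry of the region.

For the Brownian sheet, Dalang and Walsh \cite{DW} characterized the Jordan domains on which the sharp property holds. The corresponding study of WM fields was begun by Pitt and Robeva \cite{PR,RP}. They expressed the equality of the sharp and germ $\sigma$-fields as a problem of spectral synthesis, gave necessary and sufficient conditions for it in terms of the reproducing kernel space, and deduced conditions for the sharp Markov property of the planar Whittle field. The mechanism is that a Sobolev function vanishing on a sufficiently irregular set must have vanishing gradient there. The same mechanism appears in elliptic theory, where Filonov \cite{Fi} constructed a $C^{1,1/2}$ domain with $H^2\cap H^1_0=H^2_0$; see also Costabel \cite{Co}. When Lim and Teo \cite{LT} introduced the generalized Whittle--Mat\'ern (GWM) field, they asked whether the work of Pitt and Robeva extends to it.

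In this paper we give a necessary and sufficient geometric condition for the sharp Markov property. It applies to every GWM field of finite variance in dimension $n\ge2$, and to every nonempty open set with nonempty exterior. To our knowledge no such geometric characterization was available even for the Whittle field on Jordan domains. Two features of the answer deserve mention. First, all WM fields of integer order $m>n/2$ are sharp Markov on exactly the same sets, although the number of normal derivatives to be recovered grows with $m$. Second, for Jordan domains the only obstruction comes from Weil--Petersson curves, which arise in Teichm\"uller theory and are the loops of finite Loewner energy \cite{Bi,Wa}.

Section 2 recalls the model and states the results. The general characterization is proved in Section 3 and its planar form in Section 4. Section 5 gives applications, including a description of the bounded Lipschitz domains in two and three dimensions that have Filonov's property. Two technical lemmas are proved in the appendix.

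\section{Generalized Whittle--Mat\'ern Model and the Sharp Markov Property}

Throughout, $n\ge2$, $0<\alpha\le1$, $\lambda>0$ and $\alpha\gamma>n/2$. The GWM field $Y=Y_{\alpha,\gamma}$ is the centered Gaussian field with covariance
\[
\mathbb E\,Y(x)Y(y)=\frac1{(2\pi)^n}\int_{\R^n}\frac{e^{i\xi\cdot(x-y)}}{\sigma(\xi)}\,d\xi,
\qquad \sigma(\xi)=(|\xi|^{2\alpha}+\lambda^2)^\gamma .
\]
The WM fields are those with $\alpha=1$, and the Whittle field has $n=\gamma=2$. Let $\mathcal F(A)$ be the $\sigma$-field generated by $Y(x)$, $x\in A$.

Let $D\subset\R^n$ be open, with boundary $E=\partial D$ and exterior $D^e=\R^n\setminus\overline D$. We always assume that $D$ and $D^e$ are nonempty, since otherwise the question is trivial. The field is \emph{sharp Markov on $D$} if $\mathcal F(D)$ and $\mathcal F(D^e)$ are conditionally independent given $\mathcal F(E)$.

We write $H^s$ for the $L^2$ Sobolev spaces and $x=(x',x_n)\in\R^{n-1}\times\R$. We say that $D$ has a \emph{window} if, after a rigid motion, there are a Lipschitz function $g\in H^{3/2}(\R^{n-1})$, a compact set $K\subset\R^{n-1}$ and a cone $\mathcal C=\{L|x'|<x_n<\rho\}$, with $L,\rho>0$, such that
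\begin{itemize}
\item[(W1)] some nonzero function in $H^{1/2}(\R^{n-1})$ vanishes a.e.\ outside $K$;
\item[(W2)] $(a,g(a))+\mathcal C\subset D$ and $(a,g(a))-\mathcal C\subset D^e$ for every $a\in K$.
\end{itemize}
The set $K$ need not have interior points. Having a window is invariant under similarities.

Our second criterion is computed directly from $D$. For a ball $B=B(x,r)$ put
\begin{equation}\label{eps}
\varepsilon(B)=\varepsilon(x,r)=\frac1{r^n}\inf_{\Pi}\Bigl\{|(D\triangle\Pi)\cap B|+\sup_{y\in E\cap B}\dist(y,\partial\Pi)^n\Bigr\},
\end{equation}
where $\Pi$ runs over open half-spaces and an empty supremum is $0$. This is a two-sided variant of the $\beta$-numbers of Jones \cite{Jo}. It is bounded by a dimensional constant, it vanishes when $B$ misses $E$, and $r^n\varepsilon(B)$ is monotone under inclusion of balls. Define
\[
W(x)=\int_0^1\varepsilon(x,r)^2\,\frac{dr}{r^3}\in[0,\infty].
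\]

\begin{theorem}\label{main}
Let $D\subset\R^n$ be open, with $D$ and $D^e$ nonempty. If $\alpha<1$ or $\gamma$ is not an integer, then $Y_{\alpha,\gamma}$ is not sharp Markov on $D$. If $\alpha=1$ and $\gamma=m>n/2$ is an integer, the following are equivalent.
\begin{itemize}
\item[(a)] $Y_{1,m}$ is sharp Markov on $D$.
\item[(b)] $D$ has no window.
\item[(c)] $1_D\phi\in H^1(\R^n)$ whenever $\phi\in H^1(\R^n)$ and $\int W\phi^2<\infty$.
\item[(d)] For Brownian motion $X$ started at any $x\in D$, and every $t>0$,
\[
\mathbb P_x\Bigl(X_t\in D^e,\ \int_0^tW(X_s)\,ds<\infty\Bigr)=0 .
\]
\end{itemize}
In particular, \emph{(a)} depends neither on the integer $m>n/2$ nor on $\lambda$.
\end{theorem}

A Jordan curve is a \emph{Weil--Petersson curve} if it is chord-arc and its arclength parametrization belongs to $H^{3/2}$. We use only this description; its equivalence with the conformal definitions is proved in \cite{Bi}. Let $\lc$ denote logarithmic capacity.

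\begin{theorem}\label{plane}
Let $D\subset\R^2$ be a Jordan domain and let $m\ge2$ be an integer. Then $Y_{1,m}$ is sharp Markov on $D$ if and only if
\[
\lc(\partial D\setminus\Gamma)=\lc(\partial D)\qquad\text{for every Weil--Petersson curve }\Gamma .
\]
\end{theorem}

A capacity condition of this form, for subsets of a circle, goes back to the work of Ahlfors and Beurling on removable sets \cite{AB}.

We use the following notation. $B_r=B(0,r)$, $\pi(x)=x'$, $[f]_A$ is the mean of $f$ over $A$, and $\nabla^ku$ is the full tensor of derivatives of order $k$. The Sobolev capacity $\Cp A$ is the infimum of $\|e\|_{H^1}^2$ over functions with $e\ge1$ a.e.\ near $A$. A Lipschitz map of $\R^n$ increases it by at most a factor depending on $n$ and the Lipschitz constant \cite[Section 5.2]{AH}. The gradient of a Sobolev function vanishes a.e.\ on its zero set. Hence, for measurable $A$,
\begin{equation}\label{loc}
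w,\ 1_Aw\in H^1\quad\Longrightarrow\quad\nabla(1_Aw)=1_A\nabla w .
\end{equation}

\section{Characterization of the Sharp Markov Property}

After a reduction to Sobolev spaces, we prove (b)$\Rightarrow$(a), (c)$\Rightarrow$(b), (a)$\Rightarrow$(c) and (c)$\Leftrightarrow$(d), in this order.

\subsection{Reduction to Sobolev spaces}
This reduction is standard; compare \cite{Pi,PR}. The reproducing kernel space of $Y$ is $H^{\alpha\gamma}$, with inner product proportional to $\int\sigma\,\hat u\,\overline{\hat v}$. Its elements are continuous. Let $N(A)$ be the subspace of functions vanishing on $A$. Under the usual isometry, the closed span of $\{Y(x):x\in A\}$ corresponds to $N(A)^\perp$. As $Y$ is Gaussian, it is sharp Markov on $D$ if and only if $N(E)\ominus N(\overline D)$ and $N(E)\ominus N(D^c)$ are orthogonal. This says that $N(E)\ominus N(\overline D)\subset N(D^c)$. Since $N(\overline D)\cap N(D^c)=\{0\}$, it is equivalent to
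\begin{equation}\label{split}
N(E)=N(\overline D)\oplus N(D^c)\quad\text{as an orthogonal sum.}
\end{equation}

\noindent\textbf{Case I.} Let $\alpha<1$ or $\gamma\notin\mathbb N$, and suppose that \eqref{split} holds. Then $C_c^\infty(D)$ is orthogonal to $C_c^\infty(D^e)$. So the inverse Fourier transform $T$ of $\sigma$ vanishes on the open set $D-D^e$. Being radial, $T$ vanishes on an open annulus. For a test function $f$ supported in this annulus,
\[
\langle T,f(t\,\cdot)\rangle=c\int(t^{2\alpha}|\xi|^{2\alpha}+\lambda^2)^\gamma\hat f(\xi)\,d\xi
\]
vanishes for $t$ near $1$. The right side is holomorphic in $|\arg t|<\pi/4$, so it vanishes for all $t>0$. Thus $T$ is supported at the origin, and $\sigma$ is an even polynomial. Its behavior at $0$ forces $\alpha=1$, and its degree $2\gamma$ must be even. This contradiction proves the first assertion of Theorem \ref{main}.

\smallskip
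\noindent\textbf{Case II.} Let $\alpha=1$ and $\gamma=m\in\mathbb N$, so that $m\ge2$. The inner product is a linear combination of the integrals $\int\nabla^ku\cdot\nabla^kv$, $k\le m$, so orthogonality in \eqref{split} is automatic. Therefore (a) is equivalent to
\begin{equation}\tag{M}\label{M}
1_Du\in H^m\quad\text{for every }u\in H^m\text{ with }u|_E=0 .
\end{equation}
We remain in this case for the rest of the section.

\subsection{Construction of a window}\label{s:window}
We show that $D$ has a window if \eqref{M} fails. Let $\partial^*D\subset E$ be the set of points at which the proportion $|D\cap B(x,r)|/|B(x,r)|$ tends neither to $0$ nor to $1$ as $r\to0$. Recall that $\mathcal H^{n-1}$-almost every point is a Lebesgue point of a given $H^1$ function \cite{EG}.

\begin{lemma}\label{federer}
If $w\in H^1$ has Lebesgue value $0$ at $\mathcal H^{n-1}$-almost every point of $\partial^*D$, then $1_Dw\in H^1$.
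\end{lemma}

For $l\ge1$, $\delta>0$ and a possibly vector-valued $F\in H^l$, let $G^l_\delta(F)$ be the open set of points $p$ such that, for some $r>0$,
\[
[|F|]_{B(p,r)}>\delta\qquad\text{or}\qquad r^{2-n}\int_{B(p,r)}\sum_{k=1}^l|\nabla^kF|^2>\delta^2 .
\]

\begin{lemma}\label{trunc}
\emph{(i)} If $F_i\to0$ in $H^l$, then $\Cp G^l_\delta(F_i)\to0$.

\emph{(ii)} Let $w\in H^2$ be supported in $B_{10}$, and let $G\supset G^1_\delta(\nabla w)$ be open with $|G|\le1$. There is a compactly supported Lipschitz function $v\in H^2$ such that, with $C=C(n)$,
\[
|v|+|\nabla v|\le C\delta,\qquad [|v-w|]_{B(p,r)}\le C\delta r\quad(p\notin G,\ r>0).
\]

\emph{(iii)} Let $B'\subset\R^{n-1}$ be a closed ball and let $U_i\subset\R^{n-1}$ be open sets with $\Cp(U_i\times\{0\})\to0$. Then $B'\setminus U_i$ satisfies \emph{(W1)} for large $i$.
\end{lemma}

These two lemmas are proved in the appendix. The next one explains why the order $m$ drops out of the answer: where $D$ has two sides, the leading part of $u$ is a power of a single affine function.

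\begin{lemma}\label{rigid}
Let $1\le j<m$ and $\kappa>0$. Suppose that $u_i\in H^m(B_1)$ and measurable sets $D_i$ satisfy:
\begin{itemize}
\item $1_{D_i}\nabla^ku_i\in H^1(B_1)$ for $0\le k<j$;
\item $\nabla^ju_i$ converges in $H^{m-j}(B_1)$ to a constant tensor $V\ne0$;
\item $\kappa\le|D_i\cap B_1|/|B_1|\le1-\kappa$.
\end{itemize}
Then along a subsequence $u_i\to c\,\ell^j$ in $H^m(B_1)$ and $1_{D_i}\to1_{\{\ell>0\}}$ in $L^1(B_1)$. Here $c\ne0$, and $\ell$ is a nonconstant affine function with a zero in $B_1$.
\end{lemma}

\begin{proof}
By the Poincar\'e inequality there are polynomials $P_i$ with $\nabla^jP_i=V$ and $u_i-P_i\to0$ in $H^m(B_1)$. Their norms $M_i$ in this space are bounded below. Along a subsequence, $u_i/M_i$ tends in $H^m(B_1)$ to a nonzero polynomial $P$ of degree at most $j$.

By \eqref{loc}, the functions $1_{D_i}\nabla^ku_i/M_i$, $k<j$, are bounded in $H^1(B_1)$. Apply Rellich's theorem with $k=0$, and note that $P\ne0$ a.e. Along a further subsequence $1_{D_i}\to1_A$ a.e.\ for some set $A$, and $1_A\nabla^kP\in H^1(B_1)$ for $k<j$. Off the null set
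\[
Z=\{z:\nabla^kP(z)=0\text{ for all }k<j\}
\]
the function $1_A$ is thus locally in $H^1$, and so locally constant. Since $0<|A\cap B_1|<|B_1|$, the set $Z$ disconnects $B_1$.

Let $P^{\rm top}$ be the homogeneous part of $P$ of degree $j$. A point $z$ lies in $Z$ exactly when $P(z+\cdot)=P^{\rm top}$. So $Z$ is a translate of the linear space of directions along which $P^{\rm top}$ is constant. As it disconnects the ball, it is a hyperplane $\{\ell=0\}$, and $P$ is a multiple of $\ell^j$. With the right sign of $\ell$ we have $A=\{\ell>0\}$ in $B_1$. Finally $V/M_i\to\nabla^jP\ne0$, so $M_i$ has a finite positive limit.
\end{proof}

Now let $u\in H^m$ vanish on $E$, with $1_Du\notin H^m$.

\smallskip
\noindent\emph{Step 1: blow-up.} By Lemma \ref{federer} and \eqref{loc}, there is a least $j<m$ such that $\nabla^ju$ has nonzero Lebesgue value on a subset of $\partial^*D$ of positive $\mathcal H^{n-1}$ measure. We have $j\ge1$, and $1_D\nabla^ku\in H^1$ for $k<j$. For $f\in L^1$ one has $r^{2-n}\int_{B(x,r)}|f|\to0$ outside an $\mathcal H^{n-2}$-null set \cite[Section 2.4]{EG}. We may therefore choose a Lebesgue point $x_0\in\partial^*D$ of $\nabla^ju$, with nonzero value, at which this holds for $f=\sum_{j<k\le m}|\nabla^ku|^2$.

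The proportion of $D$ in $B(x_0,r)$ is continuous in $r$, so it stays in some interval $[\kappa,1-\kappa]$ along a sequence $r_i\to0$. Lemma \ref{rigid} applies to the functions $r_i^{-j}u(x_0+r_i\,\cdot)$. Take a ball in $B_1$ centered on $\{\ell=0\}$, map it onto $B_{10}$ by a similarity, and multiply the functions by a constant. We obtain similar copies $D_i$ of $D$, and $u_i\in H^m$ vanishing on $\partial D_i$, such that $1_{D_i}\nabla^ku_i\in H^1$ for $k<j$ and
\begin{equation}\label{blow}
u_i\to x_n^j\ \text{ in }H^m(B_{10}),\qquad 1_{D_i}\to1_{\{x_n>0\}}\ \text{ in }L^1(B_{10}).
\end{equation}
We shall fix a small $\delta$ and show that $D_i$ has a window for large $i$. The constants $C$ below depend only on $n$ and $m$.

\smallskip
\noindent\emph{Step 2: the graph.} Fix $\chi\in C_c^\infty(B_{10})$ equal to $1$ on $B_5$, and set
\[
z=\chi\,(u_i-x_n^j),\qquad G=G^{m-j}_\delta(\nabla^jz),\qquad w=\partial_n^{j-1}z/j!,\qquad K=\{|a|\le1\}\setminus\pi(G).
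\]
By Lemma \ref{trunc}(i), $\Cp G\to0$ as $i\to\infty$. The same holds for $\pi(G)\times\{0\}$, so $K$ satisfies (W1) for large $i$. Let $v$ be given by Lemma \ref{trunc}(ii), with $\delta$ so small that $|\nabla v|\le\frac12$. The equation
\begin{equation}\label{graph}
g(a)+v(a,g(a))=0
\end{equation}
defines a compactly supported $1$-Lipschitz function with $|g|\le C\delta$. If $v$ is smooth, $\nabla g$ is the trace on the graph of $-\nabla'v/(1+\partial_nv)$. The trace theorem for Lipschitz graphs then gives $\|\nabla g\|_{H^{1/2}}\le C\|v\|_{H^2}$. In general we mollify $v$; the corresponding solutions of \eqref{graph} converge uniformly, so $g\in H^{3/2}$.

\smallskip
\noindent\emph{Step 3: the cones.} Let $a\in K$, so that $p=(a,g(a))\notin G$. For $0<r\le1$ put $U(x)=r^{-j}u_i(p+rx)$. The definition of $G$ and the Poincar\'e inequality give
\begin{equation}\label{small1}
\|\nabla^j(U-x_n^j)\|_{H^{m-j}(B_1)}\le C\delta .
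\end{equation}
By \eqref{graph} and Lemma \ref{trunc}(ii),
\begin{equation}\label{small2}
\bigl|[\partial_n^{j-1}U]_{B_1}\bigr|=\frac{j!}{r}\bigl|[w]_{B(p,r)}-v(p)\bigr|\le C\delta .
\end{equation}
Fix $\tau\in(0,\frac1{10})$ such that $\{|x_n|\le2\tau\}$ occupies less than a tenth of $B_1$. Call $r$ \emph{balanced} if the proportion of $D_i$ in $B(p,r)$ lies in $[\frac14,\frac34]$. If $\delta$ is small enough in terms of $n$ and $m$, then
\begin{equation}\label{onestep}
r\text{ balanced}\quad\Longrightarrow\quad|U-x_n^j|<\tau^j\ \text{ on }B_1 .
\end{equation}
Indeed, Lemma \ref{rigid} would apply to a sequence of counterexamples with $\delta\to0$. Its limit is $(x_n-b)^j$ by \eqref{small1}, and $b=0$ by \eqref{small2}. Convergence in $H^m(B_1)$ is uniform, which is a contradiction.

Suppose that $r$ is balanced. By \eqref{onestep}, $u_i$ has no zero in the two caps $B(p,r)\cap\{\pm(x_n-p_n)>\tau r\}$. Each cap is connected and misses $\partial D_i$, so it lies in $D_i$ or in $D_i^e$. Together they fill nine tenths of the ball, so one lies in each. Each cap fills at least $45$ percent of $B(p,r/2)$. Hence $r/2$ is balanced too.

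By \eqref{blow}, for small $\delta$ and large $i$ the radius $1$ is balanced and its upper cap lies in $D_i$, for every $a\in K$. By induction all radii $2^{-k}$ are balanced. Consecutive upper caps overlap, so all upper caps lie in $D_i$ and all lower caps in $D_i^e$. They cover the cones $p\pm\{|x'|<x_n<\frac12\}$. This gives (W2), and proves (b)$\Rightarrow$(a).

\subsection{Energy near a window}\label{s:energy}
We show that (c) fails if $D$ has a window. Constants here may depend on the window. We may assume that $L\ge1$, that $g$ is $L$-Lipschitz, and that the function $\psi$ in (W1) satisfies $0\le\psi\le1$. Put
\[
t(x)=x_n-g(x'),\qquad h(a)=2L\dist(a,K),\qquad K^*=\{(a,g(a)):a\in K\}.
\]
Apply (W2) at a point of $K$ nearest to $x'$. For $x$ in some neighborhood $O$ of $K^*$ we get
\begin{equation}\label{sand}
t(x)>h(x')\ \Longrightarrow\ x\in D,\qquad t(x)<-h(x')\ \Longrightarrow\ x\in D^e .
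\end{equation}
Choose $t_0$ so small that the compact set $S=\{2h(x')\le|t(x)|\le t_0\}$ lies in $O$. Choose $r_0<1$ with $B(x,r_0)\subset O$ for all $x\in S$. Note that $S\cap E=K^*$.

Let $\eta_s$ be a standard mollifier of radius $s$ on $\R^{n-1}$, and put $\Psi(a,t)=(\psi*\eta_{|t|/(4L)})(a)$. This is the usual extension of $\psi$: by Plancherel's theorem $\|\nabla\Psi\|_2\le C\|\psi\|_{H^{1/2}}$, and its trace on $t=0$ is $\psi$. Take $\chi\in C_c^\infty(-t_0,t_0)$ with $0\le\chi\le1$ and $\chi(0)=1$, and define
\begin{equation}\label{phi}
\phi(x)=\chi(t(x))\,\Psi(x',t(x)).
\end{equation}
Then $\phi\in H^1$ is supported in $S$. By \eqref{sand}, $1_D\phi=1_{\{t>0\}}\phi$ a.e. This function jumps by $\psi$ across the graph, so it is not in $H^1$. It remains to prove that $\int W\phi^2<\infty$.

Write $B'(a,r)$ for balls in $\R^{n-1}$. Let $\vartheta(a,r)$ be the proportion of $B'(a,r)$ outside $K$, and let $\omega_f(a,r)=[\,|f-f(a)|^2]_{B'(a,r)}$. Then
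\begin{equation}\label{osc}
\psi(a)^2\vartheta(a,r)\le\omega_\psi(a,r),\qquad
\int_0^\infty\!\!\int\omega_f(a,r)\,da\,\frac{dr}{r^2}=c\iint\frac{|f(a)-f(b)|^2}{|a-b|^n}\,da\,db .
\end{equation}
The last integral is finite for $f\in H^{1/2}(\R^{n-1})$, and so for $f=\psi$ and $f=\nabla g$.

Let $x\in S$ and $r<r_0$, and suppose that $B(x,r)$ contains a point $y\in E$; otherwise $\varepsilon(x,r)=0$. Since $|t(y)|\le h(y')$,
\[
|t(x)|\le h(x')+4Lr\le\tfrac12|t(x)|+4Lr .
\]
Thus $|t(x)|\le8Lr$, and $h\le8Lr$ on $B'=B'(x',2r)$. Let $A$ be the affine function with the same mean and mean gradient as $g$ on $B'$, and put $q=|g-A|+h$. This function is $4L$-Lipschitz and at most $Cr$ on $B'$. For $a\in B'(x',r)$ it is at least $q(a)/2$ on a ball of radius $c\,q(a)$ inside $B'$, so $q(a)^n\le C\int_{B'}q$.

Take $\Pi=\{y_n>A(y')\}$ in \eqref{eps}. By \eqref{sand}, the parts of $D\triangle\Pi$ and of $E$ in $B(x,r)$ lie in $\{|y_n-A(y')|\le q(y')\}$. Hence $\varepsilon(x,r)\le Cr^{-n}\int_{B'}q$. Use the Poincar\'e inequality for $g-A$, and the vanishing of $h$ on $K$, to obtain
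\begin{equation}\label{epsbound}
\varepsilon(x,r)^2\le C\,\omega_{\nabla g}(x',2r)+C\,\vartheta(x',2r).
\end{equation}
For $|t|\le8Lr$ we have $\Psi(\cdot,t)^2\le\psi^2*\eta_s$ with $s\le2r$, so
\[
\int\Psi(a,t)^2\vartheta(a,2r)\,da\le C\int\psi(b)^2\vartheta(b,4r)\,db\le C\int\omega_\psi(b,4r)\,db .
\]
Integrating over $|t|\le8Lr$, we find for $r<r_0$ that
\[
\int\phi(x)^2\varepsilon(x,r)^2\,dx\le Cr\int\bigl(\omega_{\nabla g}(a,2r)+\omega_\psi(a,4r)\bigr)\,da .
\]
By \eqref{osc} this is integrable against $dr/r^3$. The range $r_0\le r\le1$ contributes at most $C\int\phi^2$. So $\int W\phi^2<\infty$, and (c)$\Rightarrow$(b) is proved.

\subsection{From finite energy to the reproducing kernel space}
Assume \eqref{M}, and let $\phi\in H^1$ with $\int W\phi^2<\infty$. To prove $1_D\phi\in H^1$ we may suppose that $\phi$ is nonnegative, bounded and compactly supported. Indeed, the bound $\|1_D\phi\|_{H^1}\le\|\phi\|_{H^1}$ from \eqref{loc} passes to limits. We shall construct $u\in N(E)$ whose derivative of order $m-1$ has size $(m-1)!\,\phi$ on the boundary.

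Let $\mathcal W$ be the family of maximal dyadic cubes with $\diam Q\le\dist(Q,E)$. Let $\mathcal W_k$ consist of the cubes of $\mathcal W$ with side greater than $2^{-k}$, together with the dyadic cubes of side $2^{-k}$ not contained in them. This family tiles all of $\R^n$. Its cubes satisfy $\dist(Q,E)\le4\diam Q$, and touching cubes, written $Q'\sim Q$, have sides within a factor $4$.

Let $x_Q$ be the center of $Q$, and put $r_Q=\diam Q$, $B_Q=B(x_Q,10r_Q)$ and $B_Q^*=B(x_Q,50r_Q)$. Then $\frac12B_Q$ meets $E$, and $B_{Q'}\subset B_Q^*$ when $Q'\sim Q$. For balls meeting $E$ the infimum in \eqref{eps} is attained. Let $\{\ell_Q>0\}$ and $\{\ell_Q^*>0\}$ be minimizers for $B_Q$ and $B^*_Q$, where $\ell_Q,\ell_Q^*$ are affine with unit gradient. We have $|\ell_Q|,|\ell_Q^*|\le Cr_Q$ on $B_Q^*$. We claim that
\begin{equation}\label{coh}
|\ell_Q-\ell_{Q'}|\le Cr_Q\,\varepsilon(B_Q^*)\quad\text{on }B_Q^*,\qquad Q'\sim Q .
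\end{equation}

It suffices to compare $\ell_{Q'}$ with $\ell_Q^*$, allowing $Q'=Q$, and we may assume that $\varepsilon(B_Q^*)$ is small. Then both zero sets meet $\frac34B_{Q'}$, and the two half-spaces differ within $B_{Q'}$ by a set of volume at most $Cr_Q^n\varepsilon(B_Q^*)$. Now affine functions $\ell,\ell'$ with unit gradients and with zeros in $B_{3/4}$ satisfy
\[
s:=\sup_{B_1}|\ell-\ell'|\le C\,|\{\ell\ell'<0\}\cap B_1| .
\]
For small $s$, this holds because $|\ell'|\ge cs$ on a fixed portion of the disk $\{\ell=0\}\cap B_{7/8}$, so that $\{\ell\ell'<0\}$ contains a cylinder of height $cs$ over that portion. For $s$ bounded below it follows by compactness. Rescaling gives \eqref{coh}.

Let $\theta_Q$ be the usual smooth partition of unity for $\mathcal W_k$, with $\theta_Q$ supported in $\frac98Q$. Define
\[
P_Q=[\phi]_Q\,\ell_Q^{\,m-1},\qquad u_k=\sum_{Q\in\mathcal W_k}\theta_QP_Q,\qquad
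e_Q=\max_{Q'\sim Q}\bigl|[\phi]_Q-[\phi]_{Q'}\bigr|+[\phi]_Q\,\varepsilon(B_Q^*).
\]
By \eqref{coh}, the polynomial $P_Q-P_{Q'}$ is bounded by $Ce_Qr_Q^{m-1}$ on $B_Q^*$. Consequently
\begin{equation}\label{glue}
|\nabla^i(u_k-P_Q)|\le Ce_Q\,r_Q^{m-1-i}\quad\text{on }Q,\qquad0\le i\le m .
\end{equation}
Monotonicity of $r^n\varepsilon$ gives $r_Q^{-2}\varepsilon(B_Q^*)^2\le C(1+W(x))$ for $x\in Q$. Combine this with the Poincar\'e inequality on the cubes $\frac98Q$, which have bounded overlap. We get, uniformly in $k$,
\begin{equation}\label{sum}
\sum_{Q\in\mathcal W_k}r_Q^{n-2}e_Q^2\le C\int\bigl(|\nabla\phi|^2+(1+W)\phi^2\bigr).
\end{equation}

Since $\nabla^mP_Q=0$, \eqref{glue} and \eqref{sum} bound $\|\nabla^mu_k\|_2$. The $u_k$ are supported in a fixed compact set, so a subsequence converges weakly in $H^m$, and hence pointwise, to some $u$. On $E$ we have $|u_k|\le C\|\phi\|_\infty2^{-k(m-1)}$, so $u\in N(E)$. The construction stabilizes on compact subsets of $\R^n\setminus E$. Thus \eqref{glue} and \eqref{sum} hold for $u$ and $\mathcal W$.

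Put $f=|\nabla^{m-1}u|/(m-1)!-\phi\in H^1$ and $d=\dist(\cdot,E)$. As $|\nabla^{m-1}P_Q|=(m-1)!\,[\phi]_Q$, we have $|f|\le Ce_Q+|\phi-[\phi]_Q|$ on $Q\in\mathcal W$. Hence $\int_Df^2/d^2<\infty$. It follows that the functions $1_Df\min\{1,(d/s-1)_+\}$ are bounded in $H^1$ as $s\to0$, and so $1_Df\in H^1$. By \eqref{M} and \eqref{loc}, also $1_D|\nabla^{m-1}u|\in H^1$. Subtracting gives $1_D\phi\in H^1$, which proves (a)$\Rightarrow$(c).

\subsection{The Brownian criterion}
The function $W$ is locally bounded off $E$. It is infinite at every Lebesgue density point of $E$, where the second term in \eqref{eps} keeps $\varepsilon$ bounded below. So the closed form $\frac12\int|\nabla\phi|^2+\int W\phi^2$, on the functions $\phi\in H^1(\R^n)$ for which it is finite, is densely defined in $L^2(D\cup D^e)$. Apply the Feynman--Kac formula to $\min(W,k)$, and then monotone convergence of forms \cite{Si}. The semigroup of our form is
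\[
T_tf(x)=\mathbb E_x\Bigl[e^{-\int_0^tW(X_s)\,ds}f(X_t)\Bigr].
\]
By \eqref{loc}, condition (c) says that the form is the direct sum of its parts on $D$ and $D^e$. This is equivalent to $1_DT_t1_{D^e}=0$ for all $t$ \cite[Section 1.6]{FOT}, which is (d) for almost every $x\in D$. In that case, for any $x\in D$, the Markov property at time $s<t$ bounds the probability in (d) by $\mathbb P_x(X_s\notin D)$. This tends to $0$ with $s$. The proof of Theorem \ref{main} is complete.

\section{Jordan Domains and Weil--Petersson Curves}

Let $D\subset\R^2$ be a Jordan domain. To prove Theorem \ref{plane}, we show that $D$ has a window if and only if $\lc(E\setminus\Gamma)<\lc E$ for some Weil--Petersson curve $\Gamma$.

\subsection{A window lowers the capacity}
Use the notation of Section \ref{s:energy}. After multiplying by a cutoff we may take $g$ compactly supported. Close up its graph over a long interval with a smooth arc. The resulting curve $\Gamma$ is chord-arc and its unit tangent is in $H^{1/2}$, so it is a Weil--Petersson curve containing $K^*$.

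Suppose that $\lc(E\setminus\Gamma)=\lc E$. Choose compact sets in $E\setminus\Gamma$ whose capacities tend to $\lc E$. Let $\mu_k$ be their equilibrium measures, $\mu$ that of $E$, and $I$ the logarithmic energy. The potential of $\mu$ is constant on $E$, so $I(\mu_k-\mu)=I(\mu_k)-I(\mu)\to0$. Take the quasicontinuous version of the function $\phi\ge0$ in \eqref{phi}. It vanishes near $E\setminus K^*$, and therefore
\[
\int\phi\,d\mu=\int\phi\,d(\mu-\mu_k)\le C\|\nabla\phi\|_2\,I(\mu-\mu_k)^{1/2}\to0 .
\]
On the other hand, $\phi(a,g(a))=\psi(a)>0$ on a set of positive length, and these are cone points of $D^e$. The measure $\mu$ is the harmonic measure of $D^e$ at infinity. On cone points, harmonic measure and length have the same null sets \cite[Chapter VI]{GM}. So $\int\phi\,d\mu>0$, a contradiction.

\subsection{A loss of capacity gives a window}
Suppose that $A=E\setminus\Gamma$ has smaller capacity than $E$. A bounded set has the same capacity as its fine closure. Hence some $x_0\in E$ lies outside the fine closure of $A$; that is, $x_0\in\Gamma$ and $A$ is thin at $x_0$. By Wiener's criterion \cite[Chapter 12]{HKM}, the capacity of the condenser $(A\cap B(x_0,r),B(x_0,2r))$ is integrable against $dr/r$ near $0$. This capacity is scale invariant in the plane. So there are similarities, sending $x_0$ to $0$ and with ratios tending to infinity, whose images $D_i,E_i,A_i,\Gamma_i$ satisfy $\Cp(A_i\cap B_{10})\to0$. Choose $e_i\to0$ in $H^1$ with $e_i\ge1$ near $A_i\cap B_{10}$.

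Let $\zeta_i$ parametrize $\Gamma_i$ by arclength, with $\zeta_i(0)=0$. The $H^{1/2}$ seminorm of $\zeta_i'$ on $(-2,2)$ equals that of the unit tangent of $\Gamma$ on a shrinking interval, so it tends to $0$. After rotations, $\zeta_i(s)\to(s,0)$ in $H^{3/2}(-2,2)$. By the inverse trace theorem there are $w_i\to0$ in $H^2(\R^2;\R^2)$, supported in $B_{10}$, with
\[
\zeta_i(s)=(s,0)+w_i(s,0),\qquad|s|\le1 .
\]
The chord-arc condition gives $b\in(0,\frac1{10})$ such that $\Gamma_i\cap B_{10b}\subset\zeta_i([-1,1])$ for large $i$.

Fix $\delta$ small in terms of $b$, and then take $i$ large. Put $G=G^1_\delta(\nabla w_i)$ and $G'=G^1_{1/2}(e_i)$. Let $v=(v_1,v_2)$ be given by Lemma \ref{trunc}(ii) for the components of $w_i$. For $y\notin G$ we have $v(y)=w_i(y)$ by continuity. The embedding $H^2\subset C^0$ on disks centered at $y$ also gives
\begin{equation}\label{ptlip}
|w_i(x)-w_i(y)|\le C\delta|x-y|\qquad(x\in\R^2,\ y\notin G).
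\end{equation}
The map $\Phi(s)=s+v_1(s,0)$ is bi-Lipschitz. Define
\[
g(a)=v_2(\Phi^{-1}(a),0),\qquad K=[-2b,2b]\setminus\bigl(\Phi(\pi(G))\cup\pi(G')\bigr).
\]
Then $g$ is Lipschitz and compactly supported, with $|g|\le b/10$. Also $g'=(\partial_1v_2(\cdot,0)/\Phi')\circ\Phi^{-1}\in H^{1/2}$. By Lemma \ref{trunc}(i) and (iii), $K$ satisfies (W1) and meets both $[-2b,-b]$ and $[b,2b]$.

Let $a=\Phi(s)\in K$ and $p=(a,g(a))$. Then $|s|\le1$ and $(s,0)\notin G$, so $p=\zeta_i(s)$. By \eqref{ptlip},
\[
\Gamma_i\cap B_{10b}\subset p+\{|x_2|\le|x_1|/2\}.
\]
Put $\mathcal C=\{|x_1|<x_2<4b\}$. Suppose that $y\in E_i\cap(p\pm\mathcal C)$, and let $r=|y-p|$. The disk $B(y,r/10)$ lies in $B_{10b}$ and misses $\Gamma_i$. Since $E_i$ is connected and has large diameter, $A_i$ contains a continuum of diameter at least $r/20$ in this disk. The function $(1-e_i)_+$ vanishes near it. A planar continuum of this size has condenser capacity bounded below, so the capacitary Poincar\'e inequality \cite{Ma} gives
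\[
[(1-e_i)_+]_{B(p,2r)}\le C\|\nabla e_i\|_2<\tfrac12 .
\]
Thus $[|e_i|]_{B(p,2r)}>\frac12$, contrary to $p\notin G'$. So both cones miss $E_i$.

All upper cones contain $(0,3b)$, and all lower cones contain $(0,-3b)$. Each of the two families therefore lies entirely in $D_i$ or entirely in $D_i^e$. Choose vertices $p_1,p_2$ over $K\cap[-2b,-b]$ and $K\cap[b,2b]$. The quadrilateral with vertices $p_1$, $(0,3b)$, $p_2$, $(0,-3b)$ surrounds the point $0\in E_i$. Its boundary, apart from $p_1$ and $p_2$, lies in the cones. By the Jordan curve theorem, $D_i$ and $D_i^e$ are connected open sets with $0$ on their boundaries, and for large $i$ neither fits inside the quadrilateral. So each meets one of the two families. After a half turn if necessary, (W2) holds. This proves Theorem \ref{plane}.

\section{Application to Rough and Regular Boundaries}

In this section $\alpha=1$ and $m>n/2$ is an integer. We begin with a test that can be checked point by point.

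\begin{corollary}\label{dini}
If $\int_0^1\varepsilon(x,r)^2r^{-2}\,dr=\infty$ for $\mathcal H^{n-1}$-almost every $x\in\partial^*D$, then $Y_{1,m}$ is sharp Markov on $D$.
\end{corollary}

\begin{proof}
If there is a window, then $K^*\subset\partial^*D$. By \eqref{osc} and \eqref{epsbound}, the integral is finite at $(a,g(a))$ for almost every $a$ with $\psi(a)>0$.
\end{proof}

In the other direction, suppose that near some boundary point $D$ is the region above a $C^{1,\theta}$ graph with $\theta>\frac12$. Then $D$ has a window in which $K$ is a ball, so the sharp Markov property fails. The next result identifies the domains that behave like Filonov's example.

\begin{corollary}\label{filonov}
A bounded Lipschitz domain $D$ in $\R^2$ or $\R^3$ satisfies $H^2(D)\cap H^1_0(D)=H^2_0(D)$ if and only if it has no window.
\end{corollary}

\begin{proof}
Take $m=2$. By the extension theorem, the left side consists of the restrictions of functions in $N(E)$. The right side consists of the functions whose extension by zero is in $H^2(\R^n)$. So the equality is \eqref{M}.
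\end{proof}

Two examples show that the criterion in Theorem \ref{plane} cannot be replaced by one about common arcs or common length with Weil--Petersson curves.

First, on a bounded convex domain in $\R^2$ or $\R^3$, the solution $u\in H^1_0$ of $-\Delta u=1$ belongs to $H^2$ \cite[Section 3.2]{Gr}. It is not in $H^2_0$, because $\int_D\Delta u\ne0$. By Corollary \ref{filonov} the domain has a window, and the sharp Markov property fails. This includes convex curves with a dense set of corners. Such a curve shares no arc with a Weil--Petersson curve, since an $H^{1/2}$ function has no jumps.

Second, remove from $[0,1]$ the open intervals of radius $4^{-k-1}$ about the points $i2^{-k}$, for $k\ge1$ and $0<i<2^k$. The remaining set $K_0$ has length at least $\frac12$. Its complement occupies a proportion at least $cr$ of every small interval of radius $r$. By \eqref{osc}, $K_0$ carries no nonzero $H^{1/2}$ function. Erect a von Koch arc above each gap, and close up the curve below with two more von Koch arcs. On these arcs $\varepsilon(x,r)$ is bounded below as $r\to0$. By the proof of Corollary \ref{dini}, the function $\psi$ of any window would be carried by an affine image of $K_0$, which is impossible. So the field is sharp Markov on this Jordan domain, although the boundary meets a line in a set of positive length.

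\section{Concluding Remarks}

We have characterized the sharp Markov property of GWM fields of finite variance in dimensions $n\ge2$. For WM fields of integer order, failure takes a strong form. The orthogonal complement of $N(\overline D)\oplus N(D^c)$ in $N(E)$ is then nonzero. Thus there is a nondegenerate Gaussian variable that is independent of all boundary values, yet is determined by the field on $\overline D$ and also by the field on $D^c$.

Stationarity was used in Case II only to identify the reproducing kernel space. The equivalences of Theorem \ref{main}, and Theorem \ref{plane}, therefore hold for any centered Gaussian field whose reproducing kernel space is $H^m(\R^n)$, with integer $m>n/2$ and an inner product $\sum_{|\mu|,|\nu|\le m}\int a_{\mu\nu}\,\partial^\mu u\,\partial^\nu v$ with bounded coefficients.

For the nonlocal fields of Case I, one may still ask when the sharp and germ $\sigma$-fields of a closed set agree. This depends only on the space $H^{\alpha\gamma}$, so it is the problem studied in \cite{PR,RP} for the WM field of order $\alpha\gamma$. A geometric characterization of that equality is not attempted here.

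\appendix
\section{Proofs of Lemmas \ref{federer} and \ref{trunc}}

\noindent 1. We prove Lemma \ref{federer}. We may assume $w\ge0$. For $t>0$ let $A_t=\{w>t\}$. This set has density $0$ wherever $w$ has Lebesgue value $0$. Since $\partial^*(D\cap A_t)\subset\partial^*D\cup\partial^*A_t$, it follows that $\partial^*(D\cap A_t)\subset\partial^*A_t$ up to an $\mathcal H^{n-1}$-null set.

By the theorems of De Giorgi and Federer \cite[Chapter 5]{EG}, a measurable set $A$ has locally finite perimeter exactly when $\mathcal H^{n-1}|_{\partial^*A}$ is locally finite, and this is then its perimeter measure. So for almost every $t$, the perimeter measure of $D\cap A_t$ is at most that of $A_t$. By the coarea formula, $1_Dw$ is locally of bounded variation, with $|\nabla(1_Dw)|\le|\nabla w|\,dx$ as measures. Hence $1_Dw\in H^1$.

\medskip
\noindent 2. We prove Lemma \ref{trunc}(i). The maximal operator is bounded on $H^1$ \cite{Ki}, so the set where the first condition holds has capacity at most $C\delta^{-2}\|F\|_{H^1}^2$. If $\|F\|_{H^l}\le\delta$, the second condition can hold only for $r<1$, and then $\Cp B(p,5r)\le Cr^{n-2}$. By the Vitali covering lemma, the set where it holds has capacity at most $C\delta^{-2}\|F\|_{H^l}^2$.

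\medskip
\noindent 3. We prove Lemma \ref{trunc}(ii) by the Whitney smoothing used in Lusin-type theorems \cite{MZ,BHS}. Take Whitney cubes $Q$ of $G$, of diameter $r_Q\le\sqrt n$, and a partition of unity $\theta_Q$ supported in $Q^*=\frac98Q$. Let $A_Q$ be the affine function with the same mean and mean gradient as $w$ on $Q^*$, and put
\[
v=w+\sum_Q\theta_Q(A_Q-w).
\]
By the Poincar\'e inequality, each term has $H^2$ norm at most $C\|\nabla^2w\|_{L^2(Q^*)}$. So $v\in H^2$, and it is supported in a ball of radius $C(n)$. Almost everywhere off $G$ we have $|\nabla v|=|\nabla w|\le\delta$.

Each $Q^*$, together with its neighbors, lies in a ball $B$ of radius $Cr_Q$ centered outside $G$, and $[|\nabla w|]_B\le\delta$. The $L^1$ Poincar\'e inequality gives $|\nabla A_{Q'}|\le C\delta$ and $|A_{Q'}-[w]_B|\le C\delta r_Q$ on $B$, for $Q'\sim Q$. Since $v=\sum\theta_{Q'}A_{Q'}$ on $Q$, we get $|\nabla v|\le C\delta$ there, and $\int_Q|v-w|\le C\delta r_Q|Q|$. The bound on $|v|$ follows from those on its gradient and support. If $p\notin G$, the cubes meeting $B(p,r)$ have $r_Q\le Cr$, and summing over them gives the last estimate.

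\medskip
\noindent 4. We prove Lemma \ref{trunc}(iii). Choose $e_i\to0$ in $H^1(\R^n)$ with $e_i\ge1$ near $U_i\times\{0\}$. Their traces $f_i$ tend to $0$ in $H^{1/2}$, and $f_i\ge1$ a.e.\ on $U_i$. Fix a nonzero smooth function $\chi$ supported in $B'$. Then $\chi\,(1-f_i)_+$ lies in $H^{1/2}$, vanishes a.e.\ outside $B'\setminus U_i$, and tends to $\chi$ in $L^2$. It is therefore nonzero for large $i$.

\end{document}
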